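# A converse blended dynamics theorem for initialization-free distributed algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blended dynamics approach obtains a distributed algorithm by expressing a desired quantity through the equilibrium of a sum of local vector fields. This paper asks which tasks can be expressed in this way with few variables. A task assigns to each of $N$ agents a smooth function of all the agents' data, and no symmetry is assumed. Its cut rank $r$ is the largest rank of a bordered mixed Hessian over all bipartitions of the agents. We first show that every sufficiently accurate algorithm that is continuous, time-invariant, initialization-free, and ultimately bounded sends at least $r$ real numbers per iteration across some cut. The main result is a converse: near every point of an open dense set of data, the task is computed exactly by a contractive blended dynamics of dimension at most $8r$, regardless of $N$. On an entire bounded box of data, dimension $8rD$ is enough for polynomial tasks of degree $D$, and it gives an error exponentially small in $D$ for tasks with a bounded holomorphic extension. Gradient flows do not have this property. We give a task with a two-dimensional blended dynamics that cannot be read exactly from a nondegenerate minimizer of a sum of smooth local costs with fewer than $(N-1)/2$ shared variables.

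## 1. Introduction

A distributed algorithm is initialization-free if it produces the correct result from every initial state. Such an algorithm recovers by itself from a fault or a change of data. For large networks, it is important to know which computations can be done in this way with short messages, and how to find the local updates.

The blended dynamics approach [2,3] provides one source of such algorithms. Suppose that agent $i\in\mathcal N:=\{1,\dots,N\}$ holds private data $u_i$ and runs a vector field $f_i(u_i,\cdot)$. Under strong coupling, all agents approximately follow

$$\dot z=\frac1N\sum_{i=1}^N f_i(u_i,z),\qquad z\in\mathbb R^m. \tag{1}$$

Discrete-time versions were developed in [5] and by Heo, Shim, and Lee [1]. The latter work determines the local parameters that realize a prescribed system (1) on a strongly connected digraph, with $m$ numbers per message and an error of order $1/k$ in a common gain $k$.

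In these works, the design starts after the problem has been written in the form (1). Suitable vector fields have been found case by case, for example for network size, least squares, economic dispatch, and PageRank [1,4]. It is therefore unclear how much of distributed computation the approach covers. An algorithm with large internal states, different messages on different links, and full knowledge of the graph might solve many problems that have no low-dimensional sum structure.

We show that, for smooth tasks and generic data, this does not happen if the task must be solvable on every topology. Suppose that, on every path through the agents, a task can be computed to any accuracy with $b$ numbers per message by continuous, time-invariant, initialization-free algorithms satisfying a boundedness or equilibrium condition (Assumption 1). The algorithms for different paths may be unrelated. Then, near every point of an open dense set of data, a single contractive system (1) with $m\le16b$ computes the task exactly. For a polynomial task of degree $D$, a system with $m\le16bD$ does so on the whole data box.

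The proof passes through an invariant of the task, its cut rank. Section 2 bounds the message dimension from below by this rank. Section 3 constructs (1) from it and gives an exact implementation without a gain. Section 3 also shows that the construction cannot be restricted to gradient flows. Applications are given in Section 4, and the theorems are proved in the Appendix.

The closest earlier work concerns lower bounds. Abelson [7] bounded the cost of smooth two-party protocols by the rank of a mixed Hessian; see [10] for recent developments. In the theory of equilibrium message spaces [6,9], Hurwicz and Chen [8,9] obtained bounds from a bordered mixed Hessian. Theorem 1 is a version of these bounds that allows inexact outputs and messages that never settle. For protocols that must terminate, the rank bound can be far from tight [11]. Structural results are known for linear time-invariant algorithms for consensus optimization [12], where the sum is part of the problem statement, and for anonymous finite automata [13], where symmetry is assumed. To our knowledge, it has not been shown that small ranks across all cuts force one additive representation shared by all of $N$ heterogeneous agents. Our construction combines three known tools: an observation of Flanders on spaces of matrices of bounded rank [14], a count of zeros with multiplicity [15], and the reduction of a closed two-form by its kernel [16].

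**Note on scope:** We count real numbers per iteration and make no claim about numerical conditioning or iteration counts. The vector fields are constructed offline from the formula for the task and, in the local result, a nominal data point. They do not depend on the graph.

### 1.1 Notation and preliminaries

A *box* is a product of bounded open intervals, and *smooth* means $C^\infty$. The Jacobian of $g$ is $Dg$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or induced norm. A *cut* is a partition $(A,B)$ of $\mathcal N$ into two nonempty sets, and $u_A:=\operatorname{col}(u_i)_{i\in A}$.

In a digraph with $N\ge2$ nodes, $\mathcal N_i$ is the set of agents heard by agent $i$. The weight $\alpha_{ij}$ is positive for $j\in\mathcal N_i$ and zero otherwise. We set $d_i:=\sum_j\alpha_{ij}$ and $d_j^{\rm out}:=\sum_i\alpha_{ij}$.

Besides the constant rank theorem and the basic properties of the Brouwer degree, we use the following facts.

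**Proposition 1.**

1. ([15]) If $P$ is a nonzero real polynomial in $N$ variables, then its orders of vanishing at the points of $\{0,1\}^N$ sum to at most $2^{N-1}\deg P$.
2. (Darboux; see [16]) If a smooth closed two-form has constant rank $\rho$, then near each point there are coordinates $(\sigma,\vartheta)$, with $\sigma\in\mathbb R^\rho$, such that its kernel is $\ker D\sigma$.
3. ([17,18]) Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and let $p$ be prime. If an open ball $\mathcal B$ contains every fixed point of the iterate $T^p$, then $\deg(I-T^p,\mathcal B,0)\equiv\deg(I-T,\mathcal B,0)\pmod p$.

## 2. Analysis of Initialization-Free Algorithms

In this section, we specify the algorithms under consideration and bound their message dimension from below.

### 2.1 Tasks and algorithms

Let $U=\prod_iU_i$, where $U_i\subset\mathbb R^{n_i}$ is a box. A *task* is a smooth map $G=\operatorname{col}(G_i)_{i\in\mathcal N}$ on $U$. Agent $i$ knows $u_i$ and must obtain $G_i(u)\in\mathbb R^{\ell_i}$. The outputs may be common, as in estimation, or individual, as in resource allocation.

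We consider algorithms of the form

$$\begin{aligned}
x_i[n+1]&=T_i\big(u_i,x_i[n],(y_{ij}[n])_{j\in\mathcal N_i}\big),\\
y_{ij}[n]&=\psi_{ij}(u_j,x_j[n])\in\mathbb R^{b_{ij}},\\
\hat G_i[n]&=o_i(u_i,x_i[n]).
\end{aligned}\tag{2}$$

Each $x_i$ ranges over a Euclidean space of arbitrary dimension. The maps $T_i,\psi_{ij},o_i$ are continuous and may depend on the entire graph. We write the stacked update as $x[n+1]=T(u,x[n])$.

The algorithm has *accuracy* $\epsilon$ if

$$\limsup_{n\to\infty}\|\hat G_i[n]-G_i(u)\|\le\epsilon\quad\text{for all } i\in\mathcal N,\ u\in U,\text{ and all } x[0].$$

**Assumption 1.** At least one of the following holds.

- (a) For each compact $Z\subset U$, there is an open ball $\mathcal B$ with the following property. For each $u\in Z$ and each bounded set of initial states, all corresponding trajectories lie in $\mathcal B$ from some common iteration on.
- (b) There is a continuous map $x^*$ on $U$ such that $T(u,x^*(u))=x^*(u)$.

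Condition (a) is uniform ultimate boundedness and permits oscillating states. Condition (b) permits neutral modes, such as those of integral coupling.

### 2.2 The cut rank and a lower bound

Introduce multipliers $\eta_i\in\mathbb R^{\ell_i}$, put $w_i:=(u_i,\eta_i)$, and define

$$F(w):=\sum_{i=1}^N\eta_i^\top G_i(u),\qquad H(w):=\nabla^2F(w).$$

For a cut $(A,B)$, the block of $H$ with rows $w_A$ and columns $w_B$ is

$$H_{AB}=\begin{bmatrix}M&J_A^\top\\ J_B&0\end{bmatrix},\qquad M:=\frac{\partial^2F}{\partial u_A\partial u_B},\quad J_A:=\frac{\partial G_B}{\partial u_A},\quad J_B:=\frac{\partial G_A}{\partial u_B}. \tag{3}$$

Let $r_A:=\max_w\operatorname{rank}H_{AB}(w)$. The *cut rank* of $G$ is $r:=\max_Ar_A$.

**Theorem 1.** For every task and every cut $(A,B)$, there is $\epsilon_0>0$ with the following property. If an algorithm (2), on any graph, satisfies Assumption 1 and has accuracy $\epsilon_0$, then the sum of $b_{ij}$ over the links crossing the cut in either direction is at least $r_A$.

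The number $\epsilon_0$ depends only on the task and the cut. Hence, with fewer than $r_A$ numbers, no increase in gain or memory can bring the error below a fixed level.

**Remark 1.** Agents with a common phase counter could send their data one entry at a time, and scalar messages would then suffice for every task. Theorem 1 shows that the algorithms considered here cannot imitate this. Continuity and correctness from *every* initial state are both used in the proof.

## 3. Design of the Blended Dynamics

We now construct (1) from the task. The vector fields will have the form $f_i(u_i,z)=g_i(u_i,z)-z$.

**Definition 1.** A *blended realization* of dimension $m$ consists of smooth maps $g_i:\mathbb R^{n_i}\times\mathbb R^m\to\mathbb R^m$ and $h_i:\mathbb R^{n_i}\times\mathbb R^m\to\mathbb R^{\ell_i}$ that are bounded, have bounded first derivatives, and satisfy $\|\partial g_i/\partial z\|\le1/2$. Let $z(u)$ be the unique solution of

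$$z=\frac1N\sum_{i=1}^Ng_i(u_i,z). \tag{4}$$

The realization has *error* $\epsilon$ on a set $S$ if $\|h_i(u_i,z(u))-G_i(u)\|\le\epsilon$ for all $u\in S$ and $i\in\mathcal N$. It is *exact* on $S$ if this holds with $\epsilon=0$.

For such a realization, each $f_i$ is globally Lipschitz and (1) is globally contractive with rate $1/2$. The algorithms and the convergence theorem of [1] therefore apply to it directly.

An exact realization on $U$ must have

$$m\ge r/2. \tag{5}$$

To see this, merge each side of a cut into one agent. Let side $A$ iterate (4) and transmit $z$, and let side $B$ return its part of the sum, evaluated at the last value received. This algorithm is exact, satisfies Assumption 1, and sends $2m$ numbers. Theorem 1 then gives (5).

### 3.1 The converse theorem

The following result shows that (5) is tight up to an absolute constant.

**Theorem 2.** Let $G$ be a smooth task with cut rank $r$. There is an open dense set $U_{\rm reg}\subset U$ such that every point of $U_{\rm reg}$ has a neighborhood on which $G$ has an exact blended realization of dimension

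$$m\le 8r.$$

If $G$ is real analytic, then $U\setminus U_{\rm reg}$ has measure zero.

The hypothesis concerns exponentially many cuts one at a time, whereas the conclusion requires a single set of shared variables. To pass from one to the other, let $\Pi_i$ be the orthogonal projection onto the block $w_i$, and define

$$\Omega(w,t):=\sum_{i=1}^Nt_i\big(H(w)\Pi_i-\Pi_iH(w)\big),\qquad t\in\mathbb R^N. \tag{6}$$

The cuts correspond to $t\in\{0,1\}^N$. The construction instead uses one generic real vector $t$, as follows.

- *Step 1)* Choose generic $\eta$ and $t$. The rank $\rho$ of $\Omega$ is at most $4r$.
- *Step 2)* Integrate the distribution $\ker\Omega$ to obtain $\rho$ shared variables.
- *Step 3)* Add at most $\rho$ further variables, so that each agent can recover its output. The shared variables then satisfy a nondegenerate system of equations that are sums of local terms.
- *Step 4)* Multiply this system by a constant left inverse of its Jacobian and saturate it to obtain (4).

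### 3.2 Realization on the whole data box

The realization in Theorem 2 converges from every initial state, but it is guaranteed to be correct only for data near a nominal point. The next result removes the nominal point.

**Theorem 3.** Let $G$ be a task with cut rank $r$, and let $D\ge1$ be an integer.

1. If $G$ is a polynomial of degree at most $D$, then it has a blended realization of dimension at most $8rD$ that is exact on all of $U$.
2. Suppose that the sides of $U$ have length at most one, and that $G$ extends holomorphically, with $\|G_i\|\le\bar G$, to the complex points at max-norm distance less than $\delta$ from $U$. Then $G$ has a blended realization of dimension at most $8rD$ with error $2\bar G\theta^{D+1}/(1-\theta)$ on all of $U$. Here $\theta\in(0,1)$ depends only on $\delta$.
3. If $G$ is real analytic, then for each $\epsilon>0$ it has a blended realization of dimension at most $8r+1$ that is exact on $U$ outside a set of measure less than $\epsilon$.

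In parts 1 and 2, the agents shrink their data toward one regular point and extrapolate the results. This is the idea of self-reduction along a line [19]. Part 3 uses a digit encoding of the kind found in Kolmogorov's superposition theorem [20].

### 3.3 Exact implementation without a gain

The realizations above can be implemented without the gain $k$ or a left eigenvector of the Laplacian. The implementation uses a feature of the estimator in [1, Proposition 3]: an agent that is the only sink of a quantity learns its total exactly. Let agent 1 be the sink, and consider

$$\begin{aligned}
y_i[n+1]&=\frac1Ng_i(u_i,z_i[n])+\sum_{j\in\mathcal N_i\setminus\{1\}}\frac{\alpha_{ij}}{d_j^{\rm out}}\,y_j[n],&&i\in\mathcal N,\\
z_1[n+1]&=y_1[n],\qquad z_i[n+1]=\sum_{j\in\mathcal N_i}\frac{\alpha_{ij}}{d_i}\,z_j[n],&&i\ne1,
\end{aligned}\tag{7}$$

with outputs $h_i(u_i,z_i[n])$. Agent $j$ must know its out-degree, and it broadcasts the $2m$ numbers $(y_j/d_j^{\rm out},z_j)$.

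**Proposition 2.** On every strongly connected digraph, the update (7) is a contraction in a norm independent of $u$, with a modulus independent of $u$. From every initial state, each $z_i[n]$ converges exponentially to $z(u)$.

*Proof.* Let $\mathsf C$ be the matrix $[\alpha_{ij}/d_j^{\rm out}]$ with its first column set to zero. Let $\mathsf R$ be $[\alpha_{ij}/d_i]$ with its first row set to zero. Strong connectivity makes both matrices Schur stable. With $\mathbf e_1$ the first basis vector, their column and row sums give

$$\mathbf e_1^\top(I-\mathsf C)^{-1}=\mathbf 1^\top,\qquad (I-\mathsf R)^{-1}\mathbf e_1=\mathbf 1.$$

Hence (7) has an equilibrium with $y_1=z_i=z(u)$ for all $i$.

The vector of blockwise distances between two states is multiplied in one iteration by at most

$$\mathsf M=\begin{bmatrix}\mathsf C&I/(2N)\\ \mathbf e_1\mathbf e_1^\top&\mathsf R\end{bmatrix}.$$

Suppose that its spectral radius is at least one. A nonnegative Perron vector $(a,c)\ne0$ then satisfies $a\le(I-\mathsf C)^{-1}c/(2N)$ and $c\le a_1\mathbf 1$. Thus $a_1\le a_1/2$, which forces $c=0$ and $a=0$, a contradiction.

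It follows that $\mathsf M$ is Schur stable. The update is therefore a contraction in the block maximum norm with weights $(I-\mathsf M)^{-1}\mathbf 1$. ∎

We can now state the consequence announced in the Introduction.

**Corollary 1.** Suppose that, for every ordering of the agents along a bidirectional path and every $\epsilon>0$, some algorithm (2) satisfying Assumption 1 computes $G$ with accuracy $\epsilon$ and with all $b_{ij}\le b$. Then, near each point of $U_{\rm reg}$, $G$ has an exact blended realization of dimension at most $16b$. For these data, (7) computes $G$ exactly on every strongly connected digraph with at most $32b$ numbers per broadcast. If $G$ is a polynomial of degree at most $D$, the same holds on all of $U$ with $16bD$ and $32bD$.

*Proof.* Given a cut, list the agents of $A$ first. Only two directed links cross the cut, so $r_A\le2b$ by Theorem 1. Now apply Theorems 2 and 3 and Proposition 2. ∎

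### 3.4 Gradient flows are not sufficient

Many blended dynamics in the literature are gradient flows of a sum of local costs. One may therefore ask whether Theorem 2 reduces every task of small cut rank to distributed minimization. It does not.

Let the data be scalars, and let every agent require their mean and a robust measure of their spread:

$$G_i(u)=\Big(\bar u,\ \frac1N\sum_{j=1}^N\varphi(u_j-\bar u)\Big),\qquad \bar u:=\frac1N\sum_{j=1}^Nu_j,\quad\varphi(v):=\log(1+v^2). \tag{8}$$

This is the equilibrium of (1) with $f_i=(u_i-z_1,\ \varphi(u_i-z_1)-z_2)$. Since $|\varphi'|\le1$, this two-dimensional system is globally contractive for every $N$.

**Theorem 4.** Let $U\subset\mathbb R^N$ be any box, and let $\phi_i(u_i,z)$, $h_1(u_1,z)$, and $z:U\to\mathbb R^m$ be smooth. Suppose that, for every $u\in U$, the point $z(u)$ is a critical point of $\sum_i\phi_i(u_i,\cdot)$ with positive definite Hessian, and $h_1(u_1,z(u))$ equals (8). Then $m\ge(N-1)/2$.

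Thus, for exact computation, contractive blended dynamics are strictly more expressive than unconstrained, smooth, strongly convex consensus optimization of comparable dimension.

## 4. Applications

### 4.1 Collective behavior that is not a sum

Let $\ell_i=n_i$, and suppose that the desired behavior is the fully coupled system $\dot u_i=G_i(u)$. Assume that $G$ has an exact realization on a set containing a solution $u(t)$, $0\le t\le\bar t$. For polynomial $G$, Theorem 3 provides one on any box. Run (7) together with

$$u_i[n+1]=u_i[n]+\frac1k\,h_i(u_i[n],z_i[n]),\qquad u[0]=u(0).$$

Then, for each initial state of (7),

$$\max_{0\le n\le k\bar t}\|u[n]-u(n/k)\|=O(1/k).$$

Indeed, the equilibrium of (7) is Lipschitz in $u$, and $u[n]$ moves by $O(1/k)$ per iteration. By Proposition 2, the distance to this equilibrium is $O(\gamma^n+1/k)$ for some $\gamma<1$. Hence $u[n]$ is an Euler scheme for the Lipschitz field $\operatorname{col}(h_i(u_i,z(u)))$, with perturbations whose sum is $O(1/k)$. The discrete Gronwall inequality gives the estimate.

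### 4.2 Least squares and information gain

For regressors $u_i\in\mathbb R^p$, the least-squares solver of [1] uses $p$ numbers per message. Suppose that the agents instead require the information gain $\log\det S$, where $S=I_p+\sum_iu_iu_i^\top$.

Take a cut with at least $p$ agents on each side. At generic data, the variations $\delta S_A$ and $\delta S_B$ produced by the two sides each range over all symmetric matrices. The mixed second derivative is the nondegenerate form $-\operatorname{tr}(S^{-1}\delta S_AS^{-1}\delta S_B)$, so $r_A\ge p(p+1)/2$. By Theorem 1, averaging the full information matrix is optimal up to a constant factor on paths with $N\ge2p$.

### 4.3 Routing tasks and the constants

The shift $G_i=u_{i-1}$, $i\ge2$, needs only scalar messages on the path $1,\dots,N$. However, the cut between odd and even agents has rank $N-1$. Thus one path does not suffice in Corollary 1.

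The average of scalar data has $r=2$ and a realization with $m=1$, so (5) is attained.

Finally, for every pair $i<j$, let agent $i$ hold a number $u_{ij}$ that agent $j$ requires. Then $r_A=|A||B|\le N^2/4$. Differentiating an exact realization gives $I=\Delta+E$, where $\operatorname{rank}E\le m$ and $\Delta$ collects the derivatives $\partial h_j/\partial u_j$. The matrix $\Delta$ can be nonzero only in positions $((i,j),(j,l))$ with $i<j<l$, so it is nilpotent. Hence $m\ge N(N-1)/2\ge2(1-1/N)r$. The constant $8$ in Theorem 2 therefore cannot be replaced by a number smaller than $2$.

## 5. Conclusion

For smooth tasks and generic data, this paper showed that blended dynamics attain, up to an absolute constant, the smallest message dimension that the algorithms of Section 2 can guarantee over all topologies. For polynomial tasks of bounded degree, the same holds on the whole data box. Non-gradient vector fields are necessary for this conclusion. It remains open whether dimension $O(r)$ suffices for exact realization of an analytic task on a whole box. The best constant in Theorem 2, which lies between $2$ and $8$, and the effect of finite precision are also left for future work.

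## Appendix A. Proof of Theorem 1

Assume $r_A\ge1$, and let $b$ be the number of reals crossing the cut. Sections A.1 and A.2 follow the classical argument of exchanging the halves of two equilibria [6,9]. Section A.3 replaces the usual regularity condition on equilibria by a degree argument.

### A.1 A set of data that must be distinguished

Fix $(u^0,\eta)$ at which (3) has rank $r_A$. Let $q$ be the rank of the bilinear form $M$ on $\ker J_A\times\ker J_B$. Row and column operations in (3) give

$$r_A=\operatorname{rank}J_A+\operatorname{rank}J_B+q.$$

Choose $e_l\in\ker J_A$ and $e_l'\in\ker J_B$, $l=1,\dots,q$, such that $[e_l^\top Me'_{l'}]=I_q$. The subspace

$$\mathcal S:=\big((\ker J_A)^\perp\times(\ker J_B)^\perp\big)\oplus\operatorname{span}\{(e_l,e_l')\}_{l=1}^q$$

has dimension $r_A$. By construction, for $v\in\mathcal S$,

$$J_Av_A=0,\quad J_Bv_B=0,\quad v_A^\top Mv_B=0\quad\Longrightarrow\quad v=0. \tag{A.1}$$

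For $u,u'\in U$, let $d(u,u')$ be the largest norm of an agent's block in the four vectors

$$\begin{gathered}
G_A(u_A,u'_B)-G_A(u),\qquad G_B(u_A,u'_B)-G_B(u'),\\
G_A(u'_A,u_B)-G_A(u'),\qquad G_B(u'_A,u_B)-G_B(u).
\end{gathered}$$

We claim that $d(u,u')>0$ for distinct $u,u'$ in a sufficiently small closed ball $Z\subset u^0+\mathcal S$ centered at $u^0$.

Otherwise, there are distinct pairs tending to $u^0$ with $d=0$. Along a subsequence, $(u'-u)/\|u'-u\|$ tends to a unit vector $v\in\mathcal S$. Dividing the first and fourth vectors by $\|u'-u\|$ gives $J_Bv_B=0$ and $J_Av_A=0$. Moreover, $d=0$ implies

$$\eta^\top\big[G(u)+G(u')-G(u_A,u_B')-G(u_A',u_B)\big]=0.$$

The left-hand side equals $(u'_A-u_A)^\top\bar M(u'_B-u_B)$, where $\bar M$ is an average of the mixed Hessian and tends to $M$. Thus $v_A^\top Mv_B=0$, contradicting (A.1).

Identify $Z$ with the closed unit ball of $\mathbb R^{r_A}$. By compactness, there is $\epsilon_0>0$ such that, on $Z$,

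$$d(u,u')\le2\epsilon_0\quad\Longrightarrow\quad\|u-u'\|\le1/4. \tag{A.2}$$

### A.2 Equilibrium messages locate the data

Let $\mathcal X$ be the set of pairs $(u,x)$ with $u\in Z$ and $T(u,x)=x$. Under Assumption 1(b), keep only the pairs $(u,x^*(u))$. In either case, $\mathcal X$ is compact. Let $Y(u,x)\in\mathbb R^b$ collect the messages crossing the cut.

An equilibrium is an admissible initial state, so its outputs are within $\epsilon_0$ of the correct values. Suppose that $(u,x),(u',x')\in\mathcal X$ have the same value of $Y$. Then $(x_A,x'_B)$ is an equilibrium for the data $(u_A,u'_B)$, and $(x'_A,x_B)$ is an equilibrium for $(u'_A,u_B)$. Comparing outputs gives $d(u,u')\le2\epsilon_0$, and (A.2) applies.

By compactness, there is therefore $\gamma>0$ such that, on $\mathcal X$, $\|Y(u,x)-Y(u',x')\|<\gamma$ implies $\|u-u'\|<1/3$. Cover $Y(\mathcal X)$ by finitely many open $\gamma$-balls with centers $Y(u^l,x^l)$, where $(u^l,x^l)\in\mathcal X$. Take smooth nonnegative functions $\chi_l$, supported in these balls, whose sum is one on $Y(\mathcal X)$. The smooth map $\pi(y):=\sum_l\chi_l(y)u^l$ satisfies

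$$\|\pi(Y(u,x))-u\|<1/3,\qquad(u,x)\in\mathcal X. \tag{A.3}$$

### A.3 The dimension bound

Suppose that $b<r_A$. Then $\pi(\mathbb R^b)$ has measure zero, so it omits a point $c$ with $\|c\|<1/3$.

Under Assumption 1(b), the map $u\mapsto u-\pi(Y(u,x^*(u)))+c$ sends $Z$ into itself by (A.3). At a Brouwer fixed point, $\pi$ takes the value $c$, a contradiction.

Under Assumption 1(a), the ball $\mathcal B$ contains all periodic points of $T(u,\cdot)$ for $u\in Z$. For $0\le\tau\le1$, consider on $Z\times\overline{\mathcal B}$ the maps

$$(u,x)\mapsto\big((1-\tau)u+\tau\pi(Y(u,x))-c,\ \ x-T(u,x)\big).$$

Every zero lies in $\mathcal X$, so it satisfies $x\in\mathcal B$ and, by (A.3), $\|u\|<2/3$. There are thus no zeros on the boundary. There are no zeros at all for $\tau=1$, so the degree is zero for $\tau=0$.

The further homotopy $(u-c,\ x-T(c+\tau(u-c),x))$ also has no boundary zeros. It shows that $\deg(I-T(c,\cdot),\mathcal B,0)=0$.

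On the other hand, for a large prime $p$, the iterate $T(c,\cdot)^p$ maps $\overline{\mathcal B}$ into $\mathcal B$. Hence $\deg(I-T(c,\cdot)^p,\mathcal B,0)=1$. This contradicts Proposition 1(3). ∎

## Appendix B. Proof of Theorem 2

### B.1 Regular points and the rank of $\Omega$

Call $(w,t)$ *regular* if the matrices

$$\Omega,\qquad\operatorname{col}(\Omega,\Pi_i,\Pi_iH),\quad i\in\mathcal N, \tag{B.1}$$

all have constant rank near $(w,t)$. Since rank is bounded and lower semicontinuous, the regular points form an open dense set. Its projection $U_{\rm reg}$ onto $U$ is also open and dense.

If $G$ is analytic, choose for each matrix in (B.1) a largest minor that is not identically zero. The product of these minors is a nonzero analytic function, and every point at which it does not vanish is regular. For some fixed $(\eta,t)$, it is a nonzero analytic function of $u$. Hence $U\setminus U_{\rm reg}$ has measure zero.

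Fix a regular point $(w^0,t)$, with $w^0=(u^0,\eta^0)$, and let $\rho:=\operatorname{rank}\Omega(w^0,t)$. All subsequent statements are local near $w^0$.

**Lemma B.1.** $\rho\le4r$.

*Proof.* The $(i,j)$ block of $\Omega(w^0,t')$ is $(t'_j-t'_i)H_{ij}$. If $t'$ is the indicator vector of $A$, the only nonzero blocks are $-H_{AB}$ and $H_{BA}$. The rank is therefore at most $2r$ at every point of $\{0,1\}^N$.

Let $P(t')$ be a $\rho\times\rho$ minor with $P(t)\ne0$. It has degree at most $\rho$. At a point of $\{0,1\}^N$, constant row operations make at least $\rho-2r$ rows of the corresponding submatrix vanish. Thus $P$ vanishes there to order at least $\rho-2r$. Proposition 1(1) gives $2^N(\rho-2r)\le2^{N-1}\rho$. ∎

The next lemma is the observation of Flanders [14], applied to (6).

**Lemma B.2.** If $v,v'\in\ker\Omega(w,t)$, then $v^\top(H\Pi_i-\Pi_iH)v'=0$ for every $i$.

*Proof.* The matrix $\Omega(w,t)+\tau(H\Pi_i-\Pi_iH)$ has constant rank for small $\tau$. Its kernel therefore contains a smooth curve $v'(\tau)$ with $v'(0)=v'$. Differentiating at zero gives

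$$(H\Pi_i-\Pi_iH)v'+\Omega\,\dot v'(0)=0.$$

Multiply by $v^\top$ and use $v^\top\Omega=0$, which holds because $\Omega$ is skew-symmetric. ∎

### B.2 Shared variables and two balance laws

Let $\xi_i:=\nabla_{w_i}F$. Its $\eta_i$-component is $G_i(u)$, and $D\xi_i\,v=(Hv)_i$. The one-form $\theta_i:=\xi_i^\top dw_i$ satisfies

$$d\theta_i(v,v')=(Hv)_i^\top v'_i-(Hv')_i^\top v_i=v^\top(H\Pi_i-\Pi_iH)v'.$$

Thus $\Omega(\cdot,t)$ is the matrix of the closed two-form $\sum_it_i\,d\theta_i$. By Proposition 1(2), there are coordinates $(\sigma,\vartheta)$, ranging over a product of balls centered at zero, with $\sigma\in\mathbb R^\rho$ and $\ker D\sigma=\ker\Omega$.

By Lemma B.2, *each* $\theta_i$ is closed on every slice $\sigma=\text{const}$. Let $\Phi_i(\sigma,\vartheta)$ be its integral along the segment from $(\sigma,0)$ to $(\sigma,\vartheta)$. Then $\theta_i-d\Phi_i$ vanishes on $\ker D\sigma$, so

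$$\theta_i=d\Phi_i+p_i^\top d\sigma$$

for a smooth function $p_i(w)\in\mathbb R^\rho$. Taking exterior derivatives gives, for all $v,v'$,

$$(Hv)_i^\top v'_i-(Hv')_i^\top v_i=(Dp_i\,v)^\top D\sigma\,v'-(Dp_i\,v')^\top D\sigma\,v. \tag{B.2}$$

Sum (B.2) over $i$, first with weights $1$ and then with weights $t_i$. The left-hand sides become $0$ and $v^\top\Omega v'$, and both vanish for $v\in\ker D\sigma$. Since $D\sigma$ is surjective, $\sum_ip_i$ and $\sum_it_ip_i$ are constant on the slices. Hence there are smooth functions $\kappa$ and $\lambda$ with

$$\sum_ip_i=\kappa(\sigma),\qquad\sum_it_ip_i=\lambda(\sigma). \tag{B.3}$$

The same two sums, now with arbitrary $v$, give $0=D\sigma^\top(D\kappa^\top-D\kappa)D\sigma$ and $\Omega=D\sigma^\top(D\lambda^\top-D\lambda)D\sigma$. Since $\Omega$ has rank $\rho$,

$$D\kappa^\top=D\kappa,\qquad\det(D\lambda^\top-D\lambda)\ne0. \tag{B.4}$$

### B.3 Local relations

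Let $K_i:=\{v:D\sigma\,v=0,\ v_i=0\}$. For $v\in K_i$, (B.2) reduces to

$$\Pi_iHv=D\sigma^\top Dp_i\,v. \tag{B.5}$$

This identity has two consequences.

First, $D\sigma^\top$ is injective, so the derivative of $\iota_i:=(w_i,\sigma,\xi_i,p_i)$ has kernel $\{v\in K_i:\Pi_iHv=0\}$. This is the kernel of the matrix $\operatorname{col}(\Omega,\Pi_i,\Pi_iH)$ in (B.1). Hence $\iota_i$ has constant rank.

Second, the subspaces $\Pi_iHK_i$ are mutually orthogonal and all lie in $\operatorname{im}D\sigma^\top$. Their dimensions $c_i$ at $w^0$ therefore satisfy $\sum_ic_i\le\rho$.

Choose a constant matrix $L_i$ with $c_i$ rows that is injective on $D\xi_i\,K_i$ at $w^0$, and define

$$\mu_i:=L_i\xi_i,\qquad z:=(\sigma,\mu_1,\dots,\mu_N).$$

By Lemma B.1, the dimension of $z$ is

$$m=\rho+\sum_ic_i\le2\rho\le8r.$$

By the choice of $L_i$, the derivatives of $(w_i,\sigma,\mu_i)$ and $\iota_i$ have the same kernel at $w^0$. By the constant rank theorem, the local image of $\iota_i$ is a submanifold. The linear map $(w_i,\sigma,\xi_i,p_i)\mapsto(w_i,\sigma,L_i\xi_i)$ is injective on its tangent space at $\iota_i(w^0)$. It therefore maps this submanifold locally diffeomorphically onto a submanifold $R_i$.

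Extend the inverse map smoothly to a neighborhood, and let $C_i$ be a submersion whose zero set is $R_i$. We obtain smooth maps $\Xi_i$ and $P_i$ such that

$$\xi_i=\Xi_i(w_i,\sigma,\mu_i),\qquad p_i=P_i(w_i,\sigma,\mu_i),\qquad C_i(w_i,\sigma,\mu_i)=0 \tag{B.6}$$

identically in $w$. At the base point,

$$\ker DC_i=\{(v_i,\ D\sigma\,v,\ L_i(Hv)_i):v\text{ arbitrary}\}. \tag{B.7}$$

### B.4 The additive system is nondegenerate

Now regard $z$ as an unknown. By (B.3) and (B.6), $z=z(w)$ solves

$$\begin{gathered}
C_i(w_i,\sigma,\mu_i)=0,\qquad i\in\mathcal N,\\
\sum_iP_i(w_i,\sigma,\mu_i)=\kappa(\sigma),\qquad\sum_it_iP_i(w_i,\sigma,\mu_i)=\lambda(\sigma).
\end{gathered}\tag{B.8}$$

**Lemma B.3.** The Jacobian of (B.8) with respect to $z$ is injective at $(w^0,z(w^0))$.

*Proof.* Let $(\delta\sigma,\delta\mu_1,\dots,\delta\mu_N)$ be in its kernel. By (B.7), for each $i$ there is a vector $v^i$ with

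$$(v^i)_i=0,\qquad D\sigma\,v^i=\delta\sigma,\qquad L_i(Hv^i)_i=\delta\mu_i.$$

Put $\delta\xi_i:=(Hv^i)_i$ and $\delta p_i:=Dp_i\,v^i$. By (B.6), $\delta p_i$ is the derivative of $P_i$ in the direction $(0,\delta\sigma,\delta\mu_i)$. The last two equations of (B.8) therefore give

$$\sum_i\delta p_i=D\kappa\,\delta\sigma,\qquad\sum_it_i\,\delta p_i=D\lambda\,\delta\sigma.$$

Taking $v=v^i$ in (B.2) gives, for every $v'$,

$$\delta\xi_i^\top v'_i=\delta p_i^\top D\sigma\,v'-(Dp_i\,v')^\top\delta\sigma. \tag{B.9}$$

Summing (B.9) over $i$ and using (B.3) and (B.4), we obtain

$$\sum_i\delta\xi_i^\top v'_i=\delta\sigma^\top(D\kappa^\top-D\kappa)D\sigma\,v'=0.$$

The blocks $v'_i$ are arbitrary, so $\delta\xi_i=0$ and $\delta\mu_i=0$ for every $i$. Summing (B.9) with weights $t_i$ now gives

$$0=\delta\sigma^\top(D\lambda^\top-D\lambda)D\sigma\,v'.$$

By (B.4) and the surjectivity of $D\sigma$, we conclude that $\delta\sigma=0$. ∎

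### B.5 Construction of a contraction

Fix $\eta=\eta^0$ and let $z^0:=z(w^0)$. Write (B.8) as $\sum_iE_i(u_i,z)=0$. Here $E_i$ has $C_i$ in the $i$-th of the first $N$ blocks and zeros in the others, followed by $P_i-\kappa/N$ and $t_iP_i-\lambda/N$.

Let $\mathsf J_i:=\partial_zE_i(u_i^0,z^0)$. By Lemma B.3, $\sum_i\mathsf J_i$ has a left inverse $\mathsf J^+$. Define

$$\tilde g_i(u_i,z):=z^0-N\mathsf J^+\big[E_i(u_i,z)-\mathsf J_i(z-z^0)\big].$$

Then

$$\frac1N\sum_i\tilde g_i=z-\mathsf J^+\sum_iE_i,\qquad\partial_z\tilde g_i(u_i^0,z^0)=0.$$

Let $\tilde h_i(u_i,z)$ be the $\eta_i$-component of $\Xi_i$.

Choose a closed cube $Q$ centered at $z^0$ and neighborhoods $V_i$ of $u_i^0$ on which these maps are defined and $\|\partial_z\tilde g_i\|\le1/4$. Let $\operatorname{sat}:\mathbb R^m\to Q$ be a smooth, $1$-Lipschitz, coordinatewise saturation that equals the identity near $z^0$. Let $\chi_i$ be a smooth function with values in $[0,1]$, compactly supported in $V_i$ and equal to one near $u_i^0$. Set

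$$g_i(u_i,z):=\chi_i(u_i)\,\tilde g_i(u_i,\operatorname{sat}z),\qquad h_i(u_i,z):=\chi_i(u_i)\,\tilde h_i(u_i,\operatorname{sat}z).$$

These maps satisfy Definition 1, even with $1/4$ in place of $1/2$. For $u$ near $u^0$, the point $z(u,\eta^0)$ solves (4) and is therefore its unique solution. By (B.6), the value of $h_i$ there is $G_i(u)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Parts 1 and 2

Take a realization $(g_i,h_i)$ from Theorem 2 that is exact on a neighborhood $V$ of some $u^0\in U_{\rm reg}$. For $u\in U$, define

$$\gamma_i(\tau):=G_i\big(u^0+\tau(u-u^0)\big).$$

Since $U$ is bounded, for every sufficiently small $\tau_0>0$ the points $u^0+l\tau_0(u-u^0)$, $l=1,\dots,D$, lie in $V$ for all $u\in U$. Each agent can form its own block of these points.

Stack $D$ copies of the realization, the $l$-th of which uses the data $u_i^0+l\tau_0(u_i-u_i^0)$. The Jacobian in $z$ is block diagonal, so the bound in Definition 1 is preserved. The dimension is at most $8rD$. At equilibrium, agent $i$ has $\gamma_i(l\tau_0)$ for $l=1,\dots,D$, and $\gamma_i(0)=G_i(u^0)$ is a design constant. Any fixed linear combination of these $D+1$ values can serve as its output.

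In part 1, $\gamma_i$ is a polynomial of degree at most $D$. Lagrange interpolation gives $\gamma_i(1)=G_i(u)$ exactly.

In part 2, $\gamma_i$ is holomorphic and bounded by $\bar G$ on $\mathcal D:=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,1])<\delta\}$. Let $\Psi$ be the conformal map of the unit disk onto $\mathcal D$ with $\Psi(0)=0$ and $\Psi'(0)>0$. By symmetry, it has real Taylor coefficients, and $\theta:=\Psi^{-1}(1)\in(0,1)$ depends only on $\delta$.

The Taylor coefficients $a_l$ of $\gamma_i\circ\Psi$ satisfy $\|a_l\|\le\bar G$. Hence

$$\Big\|\gamma_i(1)-\sum_{l=0}^Da_l\theta^l\Big\|\le\frac{\bar G\theta^{D+1}}{1-\theta}.$$

The truncated sum is a fixed real linear combination of $\gamma_i^{(l)}(0)/l!$, $l\le D$. Replace each of these by the divided difference at $0,\tau_0,\dots,l\tau_0$. By Cauchy's estimates, the resulting change tends to zero with $\tau_0$, uniformly in $u$ and $i$. A sufficiently small $\tau_0$ gives the stated error.

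### C.2 Part 3

By Theorem 2, there is a compact $K\subset U_{\rm reg}$ such that $U\setminus K$ has measure less than $\epsilon/2$. Divide each $U_i$ into grid cells. By compactness, the grids can be chosen so fine that each product cell meeting $K$ lies in one of the neighborhoods of Theorem 2.

Shrink the cells of each $U_i$ to disjoint closed cells, losing a total measure of less than $\epsilon/2$ in $U$. Number the cells of each agent by integers in $\{0,\dots,L-1\}$. Let $q_i$ be smooth, compactly supported, and equal to the cell number on each cell. Then $\nu=\sum_iL^{i-1}q_i(u_i)$ identifies the product cell.

For each product cell that originally met $K$, take a realization $(g_i^\nu,h_i^\nu)$ from Section B.5, padded with zeros to dimension $8r$. Let $\chi$ be smooth with values in $[0,1]$, supported in $(-1/2,1/2)$, and with $\chi(0)=1$. Add one coordinate $z_0$ and, for $\Lambda>0$, set

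$$\begin{aligned}
g_i(u_i,z_0,z)&:=\Big(\Lambda NL^{i-1}q_i(u_i),\ \sum_\nu\chi(z_0/\Lambda-\nu)\,g_i^\nu(u_i,z)\Big),\\
h_i(u_i,z_0,z)&:=\sum_\nu\chi(z_0/\Lambda-\nu)\,h_i^\nu(u_i,z).
\end{aligned}$$

At most one term of each sum is nonzero. The derivative of $g_i$ in $z$ has norm at most $1/4$, and so does its derivative in $z_0$ for large $\Lambda$. For data in a retained cell $\nu$, the equilibrium has $z_0=\Lambda\nu$. The remaining equations and the outputs are then those of $(g_i^\nu,h_i^\nu)$. ∎

## Appendix D. Proof of Theorem 4

The distinction between roots of sums and minimizers of sums also appears in statistics, as identification versus elicitation [21]. The argument below treats finitely many agents with unrelated costs.

Define, at $z=z(u)$,

$$S:=\sum_i\nabla_z^2\phi_i,\qquad a_i:=\nabla_z\partial_{u_i}\phi_i\in\mathbb R^m.$$

Differentiating the critical point equation gives $\partial z/\partial u_i=-S^{-1}a_i$. For a set $C$ of agents, let $\mathsf A_C$ be the matrix with columns $a_i$, $i\in C$.

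Take $C=\{2,\dots,N\}$. Differentiating the two components of $h_1(u_1,z(u))=G_1(u)$ with respect to $u_C$ shows that

$$\mathbf 1_C\in\operatorname{im}\mathsf A_C^\top,\qquad\operatorname{col}\big(\varphi'(u_i-\bar u)\big)_{i\in C}\in\operatorname{im}\mathsf A_C^\top. \tag{D.1}$$

For the second inclusion, we have subtracted a multiple of $\mathbf 1_C$ from the gradient of the second component.

Shrink $U$ so that the $u_i$ are distinct and a fixed set $J\subset C$ indexes a basis of the columns of $\mathsf A_C$ throughout $U$. Then $1\le|J|\le m$. Let $I:=C\setminus J$. It suffices to prove $|I|\le|J|$, so we may assume that $I$ is nonempty. Write $\mathsf A_I=\mathsf A_J\Gamma$. By (D.1),

$$\mathbf 1_I=\Gamma^\top\mathbf 1_J,\qquad\operatorname{col}\big(\varphi'(u_i-\bar u)\big)_{i\in I}\in\operatorname{im}\Gamma^\top. \tag{D.2}$$

Now freeze all data except $u_J$, and define

$$\beta(u_J):=\operatorname{col}\big((\partial_{u_i}\phi_i)(u_i,z(u))\big)_{i\in I}.$$

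Its derivative is $D\beta=-\Gamma^\top\mathsf Q$, where $\mathsf Q:=\mathsf A_J^\top S^{-1}\mathsf A_J$ is positive definite. In particular, $\operatorname{im}D\beta=\operatorname{im}\Gamma^\top$.

Let $\Theta_\tau$ be the local flow of $\dot u_J=\mathsf Q^{-1}\mathbf 1_J$. By (D.2),

$$\beta(\Theta_\tau(u_J))=\beta(u_J)-\tau\mathbf 1_I.$$

Differentiating this identity in $u_J$ shows that $\operatorname{im}D\beta$ is constant along each trajectory. On the other hand, positive definiteness gives

$$\frac{d\bar u}{d\tau}=\frac1N\mathbf 1_J^\top\mathsf Q^{-1}\mathbf 1_J>0.$$

By (D.2), one fixed subspace of dimension at most $|J|$ therefore contains $\operatorname{col}(\varphi'(u_i-s))_{i\in I}$ for all $s$ in an interval.

The functions $s\mapsto\varphi'(u_i-s)$ are rational, with distinct poles $u_i\pm\sqrt{-1}$. They are thus linearly independent on every interval, so these vectors span $\mathbb R^{|I|}$. Hence $|I|\le|J|$, and $N-1=|I|+|J|\le2m$. ∎
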